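\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ad}{\tau^{\mathrm{ad}}}

\begin{document}

\title{Composition Inequalities for $f$-divergences:\\ Adaptive Rigidity and a Classification of Tight Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cruz, Calmon and Yu classified the $f$-divergences that obey an exact formula under product measures. Privacy accounting and statistical lower bounds use only an inequality, and often need it for adaptively chosen steps. We study such inequalities for $f$-divergences that vanish only on identical pairs. When $f$ is differentiable at $1$, adaptive steps of divergence $a$ and $b$ always compose to at most $b+O(a)$, for fixed $b>0$ and $a\to0$, if and only if the divergence is of R\'enyi type: a multiple of the Kullback--Leibler divergence, of its reverse, or of a power divergence. With no smoothness assumption, a budget that adds under adaptive composition, and is an irredundant maximum of finitely many continuous strictly increasing functions of $f$-divergences, either uses only divergences of R\'enyi type or dominates a multiple of total variation. For product measures, we classify the finite optimal bounds that remain optimal under iteration. Each is either $a+b+\gamma ab$ or the composition law of Z-channels. The second case occurs for the Jensen--Shannon and Le Cam divergences, whose optimal bounds we determine for any number of factors.
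\end{abstract}

\section{Introduction}
A tensorization formula expresses the divergence between two long sequences of observations through its values on single observations. Continuing \cite{CDC}, Cruz, Calmon and Yu \cite{CCY} found every $f$-divergence with such a formula. These are the power divergences and the nonnegative combinations of the Kullback--Leibler (KL) divergence and its reverse, and the formula is always
\[
D_f(P_1\otimes P_2\Vert Q_1\otimes Q_2)=a+b+\gamma ab,\qquad a=D_f(P_1\Vert Q_1),\quad b=D_f(P_2\Vert Q_2).
\]

The applications behind this result do not need an identity. A privacy accountant \cite{Mironov}, like a two-point minimax argument, needs only an upper bound. The total variation distance does not tensorize, yet it obeys the optimal bound $a+b-ab$, and many other $f$-divergences obey product inequalities \cite{Abin}. In another respect the applications need more, because each step of a private algorithm or of a bandit strategy depends on earlier outputs.

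The classification of identities therefore leaves open whether another $f$-divergence could do the work of the R\'enyi divergences. We address two forms of this question. Which $f$-divergences support an additive budget under adaptive composition? And which product bounds can be applied repeatedly without losing anything?

\subsection{Contributions and Methods}
We consider $f$-divergences that vanish only when $P=Q$. For a single divergence, the two main results read as follows.
\begin{center}
\fbox{\parbox{0.87\linewidth}{If a continuous strictly increasing function of $D_f$, vanishing at $0$, is subadditive under adaptive composition, then $D_f$ is of R\'enyi type or that function dominates a positive multiple of total variation. If the optimal two-factor product bound for $D_f$ is finite and iterates to the optimal bound for every number of factors, then it is $a+b+\gamma ab$ or the composition law of Z-channels.}}
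\end{center}
Table~\ref{tab:summary} gives examples. The paper makes four contributions.
\begin{enumerate}
\item We characterize the $f$ whose optimal adaptive bound is $b+O(a)$ (Theorem~\ref{thm:adaptive}), and prove the dichotomy above for irredundant maxima of finitely many divergences (Theorem~\ref{thm:budget}). Neither equality nor tightness is assumed. Unless $f$ solves an Euler differential equation, an adversary can switch between two second steps of equal divergence and gain a multiple of the total variation of the first step. Within this class of budgets, only those of R\'enyi type can charge $O(\varepsilon^2)$ for $\varepsilon$-randomized response.

\item We classify the tight product rules, with no smoothness or boundedness assumption on $f$ (Theorem~\ref{thm:tight}). Tightness makes the rule concave in each argument. Where it is not locally affine, extremal pairs must have two outcomes. They must also be products, and this leaves only Z-channels. It follows that a bounded $f$-divergence composes tightly exactly when its worst case is the erasure channel, the Z-channel or the reversed Z-channel (Corollary~\ref{cor:bounded}).

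\item For bounded divergences satisfying two shape conditions on $f''$, we find the optimal product bound for any number of factors on arbitrary spaces (Theorem~\ref{thm:Z}). The class contains the Jensen--Shannon and Le Cam divergences, which thus have tight rules that are not multi-affine.

\item We show that a finite optimal product bound that is attained by all Gaussian shift pairs forces tensorization (Theorem~\ref{thm:gauss}). This reaches the list in \cite{CCY} from equality on one family of pairs.
\end{enumerate}

\subsection{Related Work}
\paragraph{Tensorization and subadditivity}
From \cite{CCY} we take the idea of treating $D_f$ as an affine functional of the likelihood ratio distribution, and the step from separately affine rules to $a+b+\gamma ab$. Abin et al.\ \cite{Abin} give sufficient conditions for $G(D_f)$ to be subadditive on products, for three choices of $G$. They obtain subadditivity of the Jensen--Shannon divergence, and they use concavity of the rule and stationarity conditions to reduce the alphabet size. We do not fix $G$, and we derive concavity from tightness. Product bounds for total variation are studied in \cite{Kontorovich}.

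\paragraph{Adaptive composition}
Barthe and Olmedo \cite{BO} introduced composition theorems for $f$-divergences. Sato and Katsumata \cite[Proposition 1]{SK} give a sufficient condition for the adaptive bound $a+b+\gamma ab$, which covers total variation and the KL, Hellinger and $\chi^2$ divergences. Theorem~\ref{thm:adaptive} provides a necessary condition. Optimal composition for $(\varepsilon,\delta)$-privacy is due to Kairouz, Oh and Viswanath \cite{KOV}. Incomparable continuations, which drive our switching argument, also underlie the failure of natural privacy filters \cite{Tran,Regehr}. Those works track whole trade-off curves under adaptively chosen budgets.

\paragraph{Information combining}
Among symmetric binary-input channels with prescribed mutual informations, erasure channels maximize the combined information \cite{Land,SSZ}. Without symmetry, the extremality of two Z-channels was conjectured in work on the double-sided information bottleneck \cite{DOS}, and Pichler \cite{Pichler} proved it for two channels with binary outputs. The Jensen--Shannon case of Theorem~\ref{thm:Z} extends this to any number of channels with arbitrary outputs. Our proof uses a sign-change comparison of the kind familiar from total positivity \cite{Karlin}.

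\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Divergence} & \textbf{Tensorizes} & \textbf{Tight product rule} & \textbf{Adaptive bound $b+O(a)$}\\
\midrule
KL, reverse KL, power & yes & $a+b+\gamma ab$ & yes\\
KL plus reverse KL & yes & $a+b$ & no\\
Total variation & no & $a+b-ab$ & yes\\
Le Cam & no & $(a+b)/(1+ab)$ & no\\
Jensen--Shannon & no & Z-channel rule \eqref{eq:JS} & no\\
Sum of two Hellinger orders in $(0,1)$ & no & none & no\\
\bottomrule
\end{tabular}
\caption{Composition properties of some $f$-divergences. The orders in the last row are distinct.}
\label{tab:summary}
\end{table}

\section{Preliminaries}
Throughout, a \emph{generator} $f:(0,\infty)\to\mathbb R$ is convex, satisfies $f(1)=0$, and is not affine on any neighborhood of $1$. The last condition says that $D_f$ vanishes only on identical pairs. Subtracting a supporting line at $1$ does not change $D_f$, so we take $f\ge0$. Put $f(0)=\lim_{x\to0}f(x)$, $f'(\infty)=\lim_{x\to\infty}f(x)/x$ and
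\[
M\coloneqq f(0)+f'(\infty)\in(0,\infty].
\]
We call $D_f$ \emph{bounded} if $M<\infty$.

\begin{definition}[$f$-divergence]
Let $F(p,q)=qf(p/q)$ for $p,q>0$, extended by $F(0,q)=qf(0)$, $F(p,0)=pf'(\infty)$ and $F(0,0)=0$. This function is convex and lower semicontinuous. For probability measures with densities $p$ and $q$, set $D_f(P\Vert Q)=\int F(p,q)$.
\end{definition}

\begin{definition}[R\'enyi type]
A generator, or its divergence, is of \emph{R\'enyi type} if $f''(x)=cx^{\alpha-2}$ for some $c>0$ and $\alpha\in\mathbb R$.
\end{definition}

The values $\alpha=1$ and $\alpha=0$ give multiples of the KL and reverse KL divergences. Any other value gives a power divergence, with
\begin{equation}\label{eq:power}
1+\gamma D_f(P\Vert Q)=A_\alpha(P\Vert Q)\coloneqq\int p^\alpha q^{1-\alpha},\qquad \gamma=\alpha(\alpha-1)/c.
\end{equation}
In each case $D_f$ is an increasing function of a single R\'enyi divergence, in one of the two directions.

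We use a compact version of the log-likelihood ratio distribution. The \emph{experiment} of $(P,Q)$ is the law $\pi$ of $\theta=(p-q)/(p+q)$ under $(P+Q)/2$. It is a probability measure on $[-1,1]$ with mean zero, and every such measure arises from $P=(1+\theta)\pi$ and $Q=(1-\theta)\pi$. Experiments form a convex, weakly compact set. An experiment is \emph{regular} if it has finite support in $(-1,1)$, that is, if it comes from two strictly positive probability vectors. With $\varphi(\theta)\coloneqq F(1+\theta,1-\theta)$ we have
\[
D(\pi)\coloneqq D_f(P\Vert Q)=\int\varphi\,d\pi,\qquad \TV(\pi)=\int|\theta|\,d\pi .
\]
The function $\varphi:[-1,1]\to[0,\infty]$ is convex and continuous, vanishes at $0$, and is finite on an interval $I\supseteq(-1,1)$. Hence $D$ is affine and weakly lower semicontinuous, and it vanishes only at $\delta_0$. Its range on regular experiments is $[0,M)$. If $M<\infty$, then $D$ is weakly continuous and equals $M$ only at $\frac12(\delta_{-1}+\delta_1)$.

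The product of two pairs with experiments $\pi$ and $\rho$ has the experiment $\pi*\rho$ given by
\begin{equation}\label{eq:product}
\int h\,d(\pi*\rho)=\iint(1+\theta\eta)\,h(\theta\oplus\eta)\,\pi(d\theta)\rho(d\eta),\qquad \theta\oplus\eta\coloneqq\frac{\theta+\eta}{1+\theta\eta},
\end{equation}
where the integrand is $0$ if $\theta\eta=-1$. The integrand is continuous when $h$ is, so $*$ is weakly continuous. It is also commutative, associative and affine in each factor. Define
\[
K(\theta,\eta)\coloneqq F\bigl((1+\theta)(1+\eta),(1-\theta)(1-\eta)\bigr),\qquad k_\rho(\theta)\coloneqq\int K(\theta,\eta)\,\rho(d\eta).
\]
Then $D(\pi*\rho)=\int k_\rho\,d\pi$. The function $k_\rho$ is convex and lower semicontinuous, $k_\rho(0)=D(\rho)$, and $k_\rho\ge\varphi$ by Jensen's inequality.

An \emph{adaptive composition} consists of a first step $(P,Q)$ on a finite set and, for each outcome $x$, a second step $(P_x,Q_x)$ on a finite set that may depend on $x$. Its \emph{total} is the pair of joint laws $P(x)P_x(y)$ and $Q(x)Q_x(y)$. If the second steps have experiments $\rho_x$, homogeneity of $F$ gives
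\begin{equation}\label{eq:total}
D(\mathrm{total})=\sum_x\frac{P(x)+Q(x)}2\,k_{\rho_x}(\theta(x)).
\end{equation}

\begin{definition}[Optimal bounds]
For arguments in $[0,M)$, let
\[
\tau_n(a_1,\dots,a_n)\coloneqq\sup\{D(\pi_1*\dots*\pi_n):D(\pi_i)\le a_i\text{ for all }i\},\qquad\tau\coloneqq\tau_2 .
\]
Let $\ad(a,b)$ be the supremum of \eqref{eq:total} when the first step has divergence at most $a$ and every second step has divergence at most $b$.
\end{definition}

Finiteness of these bounds is a growth condition. Call $f$ \emph{moderate} if, for some $C$,
\[
f(xy)\le C\,(1+x+f(x))(1+y+f(y)),\qquad x,y>0.
\]
Every bounded divergence has a moderate generator. The next two lemmas are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
(a) If $\tau(a,b)$ or $\ad(a,b)$ is finite for some $a,b>0$, then $f$ is moderate. If $f$ is moderate, the following hold.
\begin{enumerate}
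\item[(b)] For each $b<\infty$ there is $C_b$ such that $k_\rho\le b+C_b(|\theta|+\varphi)$ whenever $D(\rho)\le b$.
\item[(c)] If $\pi_N\to\pi$ and $\rho_N\to\rho$ weakly, with $D(\pi_N)\to D(\pi)<\infty$ and $D(\rho_N)\to D(\rho)<\infty$, then $D(\pi_N*\rho_N)\to D(\pi*\rho)$.
\item[(d)] The map $\tau$ takes values in $[0,M)$. It is symmetric, continuous and strictly increasing in each argument, and $\tau(0,b)=b$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dual}
Suppose that $D(\pi*\rho)\le c+\lambda D(\pi)$ for every regular $\pi$. Then there is $s\in\mathbb R$ such that $k_\rho\le c+\lambda\varphi+s\theta$ on $I$. Moreover, $|s|$ is bounded in terms of $c$, $\lambda$ and $f$ alone.
\end{lemma}

\section{Characterization of Adaptive Composition}
\label{sec:adaptive}
In this section we show that an adaptive inequality alone forces the R\'enyi form, unless $f$ has a corner at $1$. All second steps of divergence $b$ give the same value $k_\rho(0)=b$, but they need not give the same slope. If two slopes differ, the adversary uses the larger one after outcomes that favor $P$ and the smaller one after the others.

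For a regular experiment $\rho$, let $\sigma(\rho)$ be the right derivative of $k_\rho$ at $0$. Let $X$ be the likelihood ratio $p/q$ of $\rho$, distributed under $Q$. Then $k_\rho(\theta)=(1-\theta)\,\E f\bigl(\frac{1+\theta}{1-\theta}X\bigr)$, so
\begin{equation}\label{eq:slope}
\sigma(\rho)=2\,\E[Xf'_+(X)]-D(\rho),
\end{equation}
where $f'_+$ is the right derivative. In particular, $\sigma$ is affine in $\rho$.

\begin{lemma}\label{lem:switch}
Let $\rho^+$ and $\rho^-$ be regular, with $D(\rho^\pm)=b$. Every first step $\pi$ has a continuation that uses only $\rho^+$ and $\rho^-$ and satisfies
\[
D(\mathrm{total})\ge b+\tfrac12\bigl(\sigma(\rho^+)-\sigma(\rho^-)\bigr)\TV(\pi).
\]
\end{lemma}
\begin{IEEEproof}
Use $\rho^+$ when $\theta(x)>0$ and $\rho^-$ otherwise. Convexity gives $k_{\rho^\pm}(\theta)\ge b+\sigma(\rho^\pm)\theta$. Insert this in \eqref{eq:total}, and note that the positive and negative parts of $\theta$ each have mean $\TV(\pi)/2$.
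\end{IEEEproof}

\begin{lemma}\label{lem:euler}
Let $b\in(0,M)$. If $\sigma$ is constant on the regular experiments with $D=b$, then $f$ is of R\'enyi type.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal S$ be the set of finitely supported laws of $X$ on $(0,\infty)$ with $\E X=1$ and $\E f(X)=b$. By \eqref{eq:slope}, $\E[Xf'_+(X)]$ is constant on $\mathcal S$.

Let $\nu$ be a finitely supported signed measure on $(0,\infty)$ that annihilates $1$, $x$ and $f$. Some $\mu\in\mathcal S$ charges every atom of $\nu$. To construct it, give a small weight to a finitely supported mean-one law that charges these atoms, and divide the remaining weight between $\delta_1$ and a finitely supported mean-one law with $\E f(X)>b$. For small $\epsilon>0$ we have $\mu+\epsilon\nu\in\mathcal S$, so $\nu$ annihilates $xf'_+(x)$.

A linear functional that vanishes on the common kernel of three others lies in their span. Thus there are constants with
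\[
xf'_+(x)=\alpha f(x)+c_0+c_1x,\qquad x>0 .
\]
Hence $f'_+$ is continuous, $f$ is continuously differentiable, and by the same equation $f$ is smooth. Differentiating twice gives $xf'''=(\alpha-2)f''$, so $f''=cx^{\alpha-2}$. Since $f$ is convex and not affine, $c>0$.
\end{IEEEproof}

\begin{theorem}\label{thm:adaptive}
Fix $b\in(0,M)$. We have $\ad(a,b)\le b+O(a)$ as $a\to0$ if and only if one of the following holds:
\begin{enumerate}
\item $f$ is of R\'enyi type;
\item $f$ is moderate and not differentiable at $1$.
\end{enumerate}
Moreover, if $f$ is not of R\'enyi type, there is $\kappa>0$ such that every first step $\pi$ has a continuation whose second steps all have divergence $b$ and for which
\begin{equation}\label{eq:gain}
D(\mathrm{total})\ge b+\kappa\,\TV(\pi).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The last assertion follows from Lemmas~\ref{lem:switch} and~\ref{lem:euler}.

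In case 1) we have the standard chain rule
\[
D(\mathrm{total})=D_f(P\Vert Q)+\sum_xP(x)^\alpha Q(x)^{1-\alpha}D(\rho_x).
\]
The weights sum to $1+\gamma D_f(P\Vert Q)$, with $\gamma$ as in \eqref{eq:power}, and $1+\gamma b>0$. Hence $\ad(a,b)\le a+b+\gamma ab$. In case 2), subtracting a supporting line whose slope lies strictly between the one-sided derivatives at $1$ shows that $D\ge c\,\TV$ for some $c>0$. Lemma~\ref{lem:basic}(b) and \eqref{eq:total} then give $\ad(a,b)\le b+C_b(1+1/c)a$.

Conversely, suppose that the bound holds and that $f$ is not of R\'enyi type. Lemma~\ref{lem:basic}(a) shows that $f$ is moderate. If $f$ were differentiable at $1$, the experiment $\frac12(\delta_{-\epsilon}+\delta_\epsilon)$ would have divergence $o(\epsilon)$ and total variation $\epsilon$. This contradicts \eqref{eq:gain}.
\end{IEEEproof}

\begin{remark}
Suppose that $f$ is moderate, is not of R\'enyi type, and is $C^2$ near $1$ with $f''(1)>0$. Then $\ad(a,b)-b$ has exact order $\sqrt a$ as $a\to0$. The lower bound is \eqref{eq:gain} for $\frac12(\delta_{-\epsilon}+\delta_\epsilon)$. The upper bound follows from Lemma~\ref{lem:basic}(b) and $\varphi\ge c\theta^2$. This applies to the sum of the KL and reverse KL divergences, although that sum is additive on products.
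\end{remark}

One might hope to escape Theorem~\ref{thm:adaptive} by rescaling the divergence or by imposing several constraints at once. Privacy definitions usually do both, since they constrain the two orders of a neighboring pair. The next definition allows for this.

\begin{definition}[Budget]
Let $f_1,\dots,f_m$ be generators, with corresponding constants $M_j$. Let $G_j:[0,M_j)\to[0,\infty)$ be continuous and strictly increasing, with $G_j(0)=0$. We call
\[
\mathsf B\coloneqq\max_{1\le j\le m}G_j(D_{f_j}),
\]
regarded as a function of regular experiments, a \emph{budget}. It is \emph{irredundant} if each term strictly exceeds all the others at some regular experiment other than $\delta_0$. It is \emph{adaptively subadditive} if $\mathsf B(\mathrm{total})\le\mathsf B(\pi)+\max_x\mathsf B(\rho_x)$ whenever the first step $\pi$ and the second steps $\rho_x$ are regular.
\end{definition}

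Any budget can be made irredundant, without changing its values, by deleting terms one at a time.

\begin{theorem}\label{thm:budget}
Let $\mathsf B$ be an irredundant, adaptively subadditive budget. Then either every $f_j$ is of R\'enyi type, or there is $c>0$ such that $\mathsf B(\pi)\ge c\,\TV(\pi)$ for every regular $\pi$.
\end{theorem}
\begin{IEEEproof}
Suppose that $f_1$ is not of R\'enyi type, and let $D$ and $\sigma$ refer to $f_1$. Choose a regular $\rho_0\ne\delta_0$ at which the first term is strictly the largest, and put $b=D(\rho_0)$. Lemma~\ref{lem:euler} gives regular $\rho^\pm$ with $D(\rho^\pm)=b$ and $\Delta\coloneqq\sigma(\rho^+)-\sigma(\rho^-)>0$. Define
\[
\rho^\pm_t=t\bigl[(1-\epsilon)\rho_0+\epsilon\rho^\pm\bigr]+(1-t)\delta_0,\qquad 1-\epsilon\le t\le1 .
\]
These experiments have $D=tb$, and their slopes differ by $t\epsilon\Delta$. Each $D_{f_j}$ is affine and each $G_j$ is continuous. We can therefore fix $\epsilon\in(0,1)$ so small that $\mathsf B(\rho_t^\pm)=G_1(tb)$ for all these $t$.

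Put $L=\epsilon b$ and $\kappa=\min\{L,(1-\epsilon)\epsilon\Delta/2\}$. Let $\pi\neq\delta_0$ be regular, and set $h=\kappa\,\TV(\pi)\in(0,L]$. Lemma~\ref{lem:switch} and adaptive subadditivity give
\[
G_1(\beta+h)-G_1(\beta)\le\mathsf B(\pi),\qquad \beta\in[b-L,b].
\]
Here $\beta+h<M_1$ because the total is regular. Sum over $\beta=b-L+ih$ for $0\le i<\lceil L/h\rceil$. Since $\lceil L/h\rceil\le2L/h$, we obtain
\[
0<G_1(b)-G_1(b-L)\le\frac{2L}{\kappa\,\TV(\pi)}\,\mathsf B(\pi),
\]
which is the claim.
\end{IEEEproof}

Randomized response with parameter $\varepsilon$ has total variation $\tanh(\varepsilon/2)$. In the second case of Theorem~\ref{thm:budget}, a fixed total budget therefore pays for only $O(1/\varepsilon)$ such steps, as in basic composition. A R\'enyi budget pays for order $1/\varepsilon^2$ of them.

\section{Characterization of Tight Composition Rules}
\label{sec:tight}
Product inequalities are plentiful, since every moderate $f$ has the bound $\tau$. An accountant applies this bound repeatedly and keeps one number after each step. In this section we determine the rules for which the procedure is optimal.

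\begin{definition}[Tight composition]
We say that $D_f$ \emph{composes tightly} if $\tau$ is finite and, for all $n\ge2$ and all arguments in $[0,M)$,
\begin{equation}\label{eq:tight}
\tau_{n+1}(a_1,\dots,a_{n+1})=\tau\bigl(\tau_n(a_1,\dots,a_n),a_{n+1}\bigr).
\end{equation}
\end{definition}
By Lemma~\ref{lem:basic}, finiteness of $\tau$ makes the right-hand side well defined, and it is always an upper bound for the left-hand side.

Three families of pairs will appear. For $p,q\in[0,1]$, let $E_{p,q}$ be the experiment of $P=(p,1-p,0)$ and $Q=(q,0,1-q)$. Then $E_{p,q}*E_{p',q'}=E_{pp',qq'}$. For $z\in(0,1]$, the \emph{erasure channel} is $E_{z,z}$, the \emph{Z-channel} is $Z_z=E_{z,1}$, and the \emph{reversed Z-channel} is $\tilde Z_z=E_{1,z}$. Put
\[
\zeta(z)\coloneqq D(Z_z)=f(z)+(1-z)f'(\infty),\qquad
\tilde\zeta(z)\coloneqq D(\tilde Z_z)=zf(1/z)+(1-z)f(0).
\]
If $f'(\infty)<\infty$, then $\zeta$ is convex, positive on $(0,1)$, and has $\zeta(1)=0$ and $\zeta(0+)=M$. It is thus a decreasing homeomorphism from $(0,1]$ onto $[0,M)$. The same holds for $\tilde\zeta$ if $f(0)<\infty$.

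The argument of \cite{CCY} does not make $\tau$ separately affine, because the worst pair depends on the prescribed values. The suprema may also fail to be attained, since divergence can escape to an endpoint where $\varphi$ is infinite. We show that tightness makes $\tau$ separately concave, and that any curvature both prevents this escape and forces the worst pair to have two outcomes. In Lemmas~\ref{lem:generator}--\ref{lem:binary}, $D_f$ is assumed to compose tightly.

\begin{lemma}\label{lem:generator}
There is an increasing homeomorphism $u:[0,\infty)\to[0,M)$ such that
\[
\tau_n(u(t_1),\dots,u(t_n))=u(t_1+\dots+t_n).
\]
\end{lemma}
\begin{IEEEproof}
We use Acz\'el's theorem \cite{Aczel,CP}. It states that a continuous associative operation $\circ$ on a nondegenerate interval, strictly increasing in each argument, satisfies $u(s)\circ u(t)=u(s+t)$ for some homeomorphism $u$ defined on an interval closed under addition. Symmetry of $\tau_3$ and \eqref{eq:tight} make $\tau$ associative, and Lemma~\ref{lem:basic}(d) supplies the other hypotheses. The identity element $0$ is an endpoint, so after a change of sign the domain of $u$ is $[0,\infty)$. The formula for $\tau_n$ follows from \eqref{eq:tight}.
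\end{IEEEproof}

Write $G=u^{-1}$, so that $G\circ D$ is subadditive under $*$. For a set of indices $J$, let $\pi_J$ be the product of the $\pi_i$ with $i\in J$, and let $t_J=\sum_{i\in J}t_i$. A sequence of tuples $(\pi_1^N,\dots,\pi_n^N)$ is \emph{extremal} for $(t_1,\dots,t_n)$ if $D(\pi_i^N)\le u(t_i)$ and the divergence of the full product tends to $u(t_1+\dots+t_n)$. Such sequences exist by Lemma~\ref{lem:generator}.

\begin{lemma}\label{lem:concave}
For an extremal sequence, $D(\pi_J^N)\to u(t_J)$ for every $J$. Consequently, $a\mapsto\tau(a,b)$ is concave for every $b$.
\end{lemma}
\begin{IEEEproof}
Subadditivity gives
\[
G\bigl(D(\pi_1^N*\dots*\pi_n^N)\bigr)-t_{J^c}\le G(D(\pi_J^N))\le t_J,
\]
and the left-hand side tends to $t_J$.

Now let $b=u(r)$ and $0\le s<s'$, and take an extremal sequence for $(s,s'-s,r)$. For $\lambda\in[0,1]$, the mixture $\lambda\pi_1^N+(1-\lambda)(\pi_1^N*\pi_2^N)$ has divergence at most $\lambda u(s)+(1-\lambda)u(s')$. The divergence of its product with $\pi_3^N$ tends to $\lambda\tau(u(s),b)+(1-\lambda)\tau(u(s'),b)$. This proves concavity.
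\end{IEEEproof}

\begin{lemma}\label{lem:binary}
Suppose that $g=\tau(\cdot,b)$ is not affine on any neighborhood of $a\in(0,M)$. Let $\pi_N\to\pi$ weakly, with $D(\pi_N)\to a$, $D(\rho_N)\le b$ and $D(\pi_N*\rho_N)\to g(a)$. Then $D(\pi)=a$, and the support of $\pi$ has exactly two points.
\end{lemma}
\begin{IEEEproof}
Fix $\epsilon>0$ with $0<a-\epsilon<a+\epsilon<M$. Let $L_i(x)=c_i+\lambda_ix$, for $i=1,2$, be supporting lines of the concave function $g$ at $a-\epsilon$ and $a+\epsilon$. Since $g$ is not affine between these points, $\lambda_1>\lambda_2$. Its slopes there lie in $[\lambda_2,\lambda_1]$, so
\begin{equation}\label{eq:gap}
0\le L_i(a)-g(a)\le(\lambda_1-\lambda_2)\epsilon .
\end{equation}
Every regular $\pi'$ satisfies $D(\pi'*\rho_N)\le L_i(D(\pi'))$. Lemma~\ref{lem:dual} gives numbers $s_{i,N}$, bounded in $N$, such that
\[
R_{i,N}\coloneqq c_i+\lambda_i\varphi+s_{i,N}\theta-k_{\rho_N}\ge0\quad\text{on }I.
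\]
For large $N$, $\pi_N$ is concentrated on $I$, and $\int R_{i,N}\,d\pi_N\to L_i(a)-g(a)$.

We have $R_{1,N}-R_{2,N}=(\lambda_1-\lambda_2)(\varphi-\ell_N)$, where the $\ell_N$ are affine functions with bounded coefficients. Along a subsequence they converge uniformly to an affine $\ell_\epsilon$. Since $|R_{1,N}-R_{2,N}|\le R_{1,N}+R_{2,N}$, inequality \eqref{eq:gap} gives
\begin{equation}\label{eq:L1}
\limsup_N\int|\varphi-\ell_\epsilon|\,d\pi_N\le2\epsilon
\end{equation}
along that subsequence.

Let $T=\max|\ell_\epsilon|$. Then $\varphi\le\min(\varphi,T)+|\varphi-\ell_\epsilon|$, and $\min(\varphi,T)$ is bounded and continuous. Hence $a\le D(\pi)+2\epsilon$. Lower semicontinuity gives $D(\pi)\le a$ and, from \eqref{eq:L1}, $\int|\varphi-\ell_\epsilon|\,d\pi\le2\epsilon$.

Let $\epsilon\to0$. Then $D(\pi)=a$, so $\pi\ne\delta_0$. Also, $\varphi$ lies in the $L^1(\pi)$-closure of the affine functions. That space has finite dimension, so $\varphi$ equals an affine function $\ell$ almost everywhere, and by continuity on the support of $\pi$. If the support had three or more points, convexity would force $\varphi=\ell$ on its convex hull, which contains $0$. We would get $a=\int\ell\,d\pi=\ell(0)=\varphi(0)=0$, a contradiction.
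\end{IEEEproof}

\begin{lemma}\label{lem:factor}
Let $m\ge2$ and $0<D(\pi_i)<M$ for $1\le i\le m$. If $\pi_1*\dots*\pi_m$ has two support points, then the $\pi_i$ are all Z-channels or all reversed Z-channels.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:product}, the support of a product contains $\theta\oplus\eta$ for all support points $\theta,\eta$ of its factors with $\theta\eta\neq-1$. On $(-1,1)$, the map $\operatorname{artanh}$ turns $\oplus$ into addition, while $\pm1\oplus\eta=\pm1$ for $|\eta|<1$.

Each $\pi_i$ has at least two support points, and at least one is interior. The product therefore has an interior support point, and it inherits every endpoint in the support of a factor. Suppose that some $\pi_i$ has two interior support points, and take $j\ne i$. If $\pi_j$ also has two, the product has at least three. Otherwise $\pi_j$ has an endpoint, and the product has two interior points and an endpoint. Both cases are excluded.

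Thus each factor has exactly one interior point and one endpoint, and the endpoint is the same for all factors. The endpoint $1$ gives Z-channels, and $-1$ gives reversed Z-channels.
\end{IEEEproof}

\begin{theorem}\label{thm:tight}
If $D_f$ composes tightly, then one of the following holds for all $a,b\in[0,M)$:
\begin{enumerate}
\item $\tau(a,b)=a+b+\gamma ab$, where $\gamma=-1/M$ if $M<\infty$ and $\gamma\ge0$ otherwise;
\item $f'(\infty)<\infty$ and $\tau(a,b)=\zeta\bigl(\zeta^{-1}(a)\,\zeta^{-1}(b)\bigr)$;
\item $f(0)<\infty$ and $\tau(a,b)=\tilde\zeta\bigl(\tilde\zeta^{-1}(a)\,\tilde\zeta^{-1}(b)\bigr)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Suppose first that $\tau(\cdot,b)$ is affine for every $b$, say $\tau(a,b)=b+a\,h(b)$. By symmetry, $(h(b)-1)/b$ is a constant $\gamma$ for $b>0$, so $\tau(a,b)=a+b+\gamma ab$. Letting $a\to M$ in $a\le\tau(a,b)<M$ gives the stated restriction on $\gamma$.

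Otherwise, there are $r,s>0$ such that $\tau(\cdot,u(r))$ is not affine on any neighborhood of $u(s)$. Fix $m\ge2$, and put $t=s/m$ and $n=m^2$. Take an extremal sequence for the $(n+1)$-tuple $(t,\dots,t,r)$. Passing to a subsequence, assume that $\pi_i^N\to\pi_i$ weakly for $i\le n$.

Let $J\subseteq\{1,\dots,n\}$ have $m$ elements. Lemma~\ref{lem:concave}, applied to $J$ and $J\cup\{n+1\}$, shows that $\pi_J^N$ and $\pi_{n+1}^N$ satisfy the hypotheses of Lemma~\ref{lem:binary}. Hence $\pi_J$ has two support points and $D(\pi_J)=u(s)$. Lower semicontinuity gives $D(\pi_i)\le u(t)$, so
\[
mt=G(D(\pi_J))\le\sum_{i\in J}G(D(\pi_i))\le mt .
\]
Thus $D(\pi_i)=u(t)$ for every $i\le n$. Any two indices lie in a common set $J$. By Lemma~\ref{lem:factor}, the experiments $\pi_1,\dots,\pi_n$ are therefore Z-channels of a single orientation.

One orientation occurs for infinitely many $m$. Suppose that it is the unreversed one; the other case is the same with $\tilde\zeta$. Then $f'(\infty)<\infty$, and $\pi_i=Z_z$ with $z=\zeta^{-1}(u(t))$. Since $D(\pi_i^N)\to D(\pi_i)$, Lemmas~\ref{lem:basic}(c) and~\ref{lem:concave} give $u(jt)=\zeta(z^j)$ for $1\le j\le n$. The case $j=m$ shows that $z^m=z_0\coloneqq\zeta^{-1}(u(s))$, which does not depend on $m$. Hence
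\[
u(sx)=\zeta(z_0^{\,x})\qquad\text{for }x=j/m,\quad1\le j\le m^2 .
\]
As $m$ ranges over an infinite set, these points are dense in $[0,\infty)$. By continuity the identity holds for all $x\ge0$, and Lemma~\ref{lem:generator} gives case 2).
\end{IEEEproof}

For bounded divergences, the theorem turns tightness into a statement about two factors.

\begin{corollary}\label{cor:bounded}
A bounded $f$-divergence composes tightly if and only if one of the three families (erasure channels, Z-channels, reversed Z-channels) is worst-case. This means that $D(\pi*\rho)\le D(\pi'*\rho')$ whenever $\pi'$ and $\rho'$ belong to the family, $D(\pi)=D(\pi')$ and $D(\rho)=D(\rho')$.
\end{corollary}
\begin{IEEEproof}
Since $D(E_{z,z})=(1-z)M$, erasure channels compose by the rule $a+b-ab/M$. Necessity is thus Theorem~\ref{thm:tight}. Conversely, each family is closed under products, and along it $D$ decreases strictly in $z$ and takes every value in $[0,M)$. A worst-case family therefore attains $\tau$ and all its iterates.
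\end{IEEEproof}

\begin{remark}
Sums of tensorizable divergences are proposed for further study in \cite{CCY}. Let $D=\sum_jc_j(1-A_{\alpha_j})$, where the $c_j>0$ sum to $1$ and there are at least two distinct orders, all in $(0,1)$. We have $A_\alpha(Z_z)=z^\alpha$ and $A_\alpha(\tilde Z_z)=z^{1-\alpha}$. Let $a,b\in(0,1)$. By Chebyshev's sum inequality, two Z-channels of the same orientation give less than $a+b-ab$, and two of opposite orientations give more. None of the three families is worst-case, so $D$ does not compose tightly.
\end{remark}

A tight rule need not be exact on the mechanisms used in practice. Let $\Gamma_t$ be the experiment of the Gaussian pair $(\mathcal N(\sqrt t,1),\mathcal N(0,1))$, so that $\Gamma_s*\Gamma_t=\Gamma_{s+t}$. If $\tau$ is finite, then $0<D(\Gamma_t)<M$ for $t>0$. This fact and the next theorem are proved in Appendix~\ref{app:gauss}.

\begin{theorem}\label{thm:gauss}
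Suppose that $\tau$ is finite and that $\tau(D(\Gamma_s),D(\Gamma_t))=D(\Gamma_{s+t})$ for all $s,t>0$. Then $D_f$ is a power divergence or a nonnegative combination of the KL and reverse KL divergences.
\end{theorem}

\section{$f$-divergences with the Z-channel Rule}
\label{sec:Z}
We now show that the last two cases of Theorem~\ref{thm:tight} occur for standard divergences. The proof has two steps. A sign-change comparison of Bayes errors replaces each factor by some $E_{p,q}$. Log-concavity then moves all factors to Z-channels of one orientation.

Throughout this section, $D_f$ is bounded and $w=f''$ is continuous and positive. We use two conditions:
\begin{enumerate}
\item[(Z1)] There is a continuous strictly increasing function $v$ on $(0,\infty)$ such that, for every positive $y\ne1$, the ratio $w(xy)/w(x)$ is a strictly convex function of $v(x)$.
\item[(Z2)] The function $s\mapsto\log w(e^s)$ is concave.
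\end{enumerate}
Let $\psi(x)=f(0)+xf'(\infty)-f(x)$. Since $\psi''=-w$, $\psi(0)=0$ and $\psi'(\infty)=0$, we have $\psi(x)=\int_0^\infty\min(x,c)\,w(c)\,dc$. This gives the classical representation \cite{LV}
\begin{equation}\label{eq:bayes}
M-D(\pi)=\int_0^\infty e_\pi(c)\,w(c)\,dc,\qquad e_\pi(c)\coloneqq\int\min(p,cq).
\end{equation}
The function $e_\pi$ is continuous and nondecreasing, $e_\pi(c)/c$ is nonincreasing, and $e_\pi(c)\le\min(1,c)$. For $E_{p,q}$ it equals $\min(p,cq)$.

\begin{lemma}\label{lem:erasure}
Assume (Z1). Let $D(\pi)<M$, and let $\rho$ have finite support. There is an experiment $E_{p,q}$ with $D(E_{p,q})=D(\pi)$ and $D(E_{p,q}*\rho)\ge D(\pi*\rho)$.
\end{lemma}
\begin{IEEEproof}
Let $(p_j,q_j)$ be the probabilities of those outcomes of $\rho$ that are possible under both measures, and let $y_j=p_j/q_j$. A change of variables gives $\psi(xy)=y^2\int_0^\infty\min(x,c)\,w(cy)\,dc$. Hence every experiment $\pi'$ satisfies
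\begin{equation}\label{eq:bayes2}
M-D(\pi'*\rho)=\int_0^\infty e_{\pi'}(c)R(c)w(c)\,dc,\qquad R(c)\coloneqq\sum_jq_jy_j^2\,\frac{w(cy_j)}{w(c)} .
\end{equation}
If every $y_j$ is $1$, then $R$ is constant and the erasure channel with divergence $D(\pi)$ works. If $e_\pi$ is already the function of some $E_{p,q}$, that experiment works. Exclude these two cases. By (Z1), $R$ strictly decreases and then strictly increases, where either part may be empty.

For $0\le c_1\le c_2\le\infty$, set $q=e_\pi(c_1)/c_1$ and $p=e_\pi(c_2)$, using limits at $0$ and $\infty$. Both numbers lie in $[0,1]$. Put $\bar e(c)=\min(p,cq)$. The two monotonicity properties of $e_\pi$ give
\begin{equation}\label{eq:sign}
\bar e\ge e_\pi\ \text{ on }[c_1,c_2],\qquad\bar e\le e_\pi\ \text{ elsewhere.}
\end{equation}
The integral $\Delta(c_1,c_2)=\int(\bar e-e_\pi)w$ is continuous, by dominated convergence. Since $\bar e\ne e_\pi$, it is negative when $c_1=c_2$ and positive at $(c_1,c_2)=(0,\infty)$.

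For $\lambda>\inf R$, let $[c_1,c_2]$ be the closure of $\{R\le\lambda\}$ in $[0,\infty]$. Its endpoints depend continuously on $\lambda$. The interval shrinks to a point as $\lambda\downarrow\inf R$ and tends to $[0,\infty]$ as $\lambda\to\infty$. So $\Delta=0$ for some $\lambda$, and then $D(E_{p,q})=D(\pi)$ by \eqref{eq:bayes}. For this $\lambda$, \eqref{eq:sign} gives
\[
\int(\bar e-e_\pi)Rw=\int(\bar e-e_\pi)(R-\lambda)w\le0 .
\]
By \eqref{eq:bayes2}, this is the required inequality.
\end{IEEEproof}

\begin{theorem}\label{thm:Z}
Let $D_f$ be bounded, with $f''$ continuous and positive, and assume (Z1) and (Z2). For all $n\ge2$ and $a_i\in[0,M)$,
\begin{equation}\label{eq:Zrule}
\tau_n(a_1,\dots,a_n)=\max\Bigl\{\zeta\Bigl(\prod_i\zeta^{-1}(a_i)\Bigr),\ \tilde\zeta\Bigl(\prod_i\tilde\zeta^{-1}(a_i)\Bigr)\Bigr\}.
\end{equation}
If $D_f$ is also symmetric in $P$ and $Q$, then it composes tightly with the Z-channel rule.
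\end{theorem}
\begin{IEEEproof}
Both terms in \eqref{eq:Zrule} are attained, and both increase with each $a_i$. It therefore suffices to prove the upper bound when $D(\pi_i)=a_i$. We may assume that the $\pi_i$ have finite support. Indeed, replacing $\theta$ by its conditional mean on a fine finite partition does not increase $D$, and $D$ and $*$ are weakly continuous.

Apply Lemma~\ref{lem:erasure} to each factor in turn, with $\rho$ the product of the others. We may then assume that $\pi_i=E_{p_i,q_i}$, with
\[
q_i\psi(p_i/q_i)=m_i\coloneqq M-a_i>0 .
\]
Put $s_i=\log(p_i/q_i)$ and $L(s)=\log\psi(e^s)$. Then $q_i=m_i/\psi(e^{s_i})$ decreases with $s_i$, and $p_i=m_ie^{s_i}/\psi(e^{s_i})$ increases with $s_i$. The constraints $p_i,q_i\le1$ thus confine $s_i$ to an interval $[s_i^-,s_i^+]$ that contains $0$. Its left endpoint is the Z-channel of divergence $a_i$, and its right endpoint is the reversed one. Moreover,
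\[
\log\bigl(M-D(\pi_1*\dots*\pi_n)\bigr)=\sum_i\log m_i+\Phi,\qquad\Phi\coloneqq L\Bigl(\sum_is_i\Bigr)-\sum_iL(s_i).
\]
We must minimize $\Phi$. By (Z2), the integrand in
\[
\psi(e^s)=\int_{\mathbb R}\min(e^{s-r},1)\,e^{2r}w(e^r)\,dr
\]
is log-concave in $(s,r)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $L$ is concave. Hence $\partial\Phi/\partial s_i\le0$ whenever $\sum_js_j\ge s_i$.

If $\sum_js_j\ge0$, first raise the negative coordinates to $0$, and then raise each coordinate to $s_i^+$. The condition $\sum_js_j\ge s_i$ holds for the moving coordinate throughout, so $\Phi$ does not increase. If $\sum_js_j\le0$, the mirror argument moves every coordinate to $s_i^-$. This proves \eqref{eq:Zrule}. For a symmetric divergence $\zeta=\tilde\zeta$, and \eqref{eq:tight} follows.
\end{IEEEproof}

Conditions (Z1) and (Z2) hold for $w(x)=Cx^\alpha(1+x^\beta)^{-\nu}$ whenever $C,\beta,\nu>0$. Condition (Z2) is immediate. For (Z1), take $v(x)=x^\beta/(1+x^\beta)$, so that
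\[
\frac{w(xy)}{w(x)}=y^\alpha\bigl(1+(y^\beta-1)v(x)\bigr)^{-\nu}.
\]
The divergence is bounded when $-2<\alpha<\beta\nu-1$. Two symmetric members of this family are the Le Cam and Jensen--Shannon divergences,
\[
\mathrm{LC}(P\Vert Q)=\frac12\int\frac{(p-q)^2}{p+q},\qquad
\mathrm{JS}(P\Vert Q)=\frac12D_{\mathrm{KL}}\Bigl(P\Big\Vert\frac{P+Q}2\Bigr)+\frac12D_{\mathrm{KL}}\Bigl(Q\Big\Vert\frac{P+Q}2\Bigr).
\]

\begin{corollary}
Let $P=\bigotimes_{i=1}^nP_i$ and $Q=\bigotimes_{i=1}^nQ_i$, where no pair $(P_i,Q_i)$ is mutually singular. Let $h(z)=\frac12[(1+z)\log(1+z)-z\log z]$ for $0<z\le1$. Then
\begin{align}
\operatorname{artanh}\mathrm{LC}(P\Vert Q)&\le\sum_{i=1}^n\operatorname{artanh}\mathrm{LC}(P_i\Vert Q_i),\\
h^{-1}\bigl(\log2-\mathrm{JS}(P\Vert Q)\bigr)&\ge\prod_{i=1}^nh^{-1}\bigl(\log2-\mathrm{JS}(P_i\Vert Q_i)\bigr).\label{eq:JS}
\end{align}
In each inequality, Z-channels attain equality for all prescribed values of the marginal divergences.
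\end{corollary}
\begin{IEEEproof}
For $\mathrm{LC}$ we have $w(x)=4(1+x)^{-3}$ and $\zeta(z)=(1-z)/(1+z)=\tanh(-\frac12\log z)$. For $\mathrm{JS}$ we have $w(x)=1/(2x(1+x))$ and $\zeta(z)=\log2-h(z)$. Apply Theorem~\ref{thm:Z}.
\end{IEEEproof}

Neither rule is multi-affine. If it were, $1-\zeta(z)/M$ would be multiplicative and continuous on $(0,1]$, hence a power of $z$. Neither $2z/(1+z)$ nor $h(z)/\log2$ is such a power.

\section{Conclusion}
Relaxing tensorization to an inequality has different effects in the two settings. Under adaptive composition it yields no new generator that is differentiable at $1$ and has the bound $b+O(a)$. Rescaling and taking finite maxima produce additive budgets outside the R\'enyi type only at the cost of dominating total variation. Under products, exactly one new kind of tight rule appears, the law of Z-channels, and the Jensen--Shannon and Le Cam divergences obey it.

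The results have limits. Our standing assumption excludes hockey-stick divergences with threshold other than $1$. Theorem~\ref{thm:budget} does not cover infinite families of constraints, such as concentrated or Gaussian differential privacy \cite{BS,DRS}, or accounting that accepts a constant-factor loss. Theorem~\ref{thm:tight} lists the possible tight rules for every generator, but for unbounded divergences we have not given an explicit test for case 1). Finally, (Z1) and (Z2) are sufficient conditions, and we do not claim that they are necessary.

\appendices
\section{Growth, Continuity and Duality}
\label{app:basic}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:basic}]
For $x=\frac{1+\theta}{1-\theta}$ and $y=\frac{1+\eta}{1-\eta}$, we have $\varphi(\theta)=\frac{2f(x)}{1+x}$ and $K(\theta,\eta)=\frac{4f(xy)}{(1+x)(1+y)}$. So $f$ is moderate if and only if, for some $C$,
\begin{equation}\label{eq:K}
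K(\theta,\eta)\le C(1+\varphi(\theta))(1+\varphi(\eta))
\end{equation}
on $(-1,1)^2$. The bound extends to $[-1,1]^2$, because $K$ is lower semicontinuous and $\varphi$ is continuous.

(a) For $|\theta|<1$, put $m(\theta)=c/(1+\varphi(\theta))$ and
\[
\pi_\theta=m(\theta)\delta_\theta+2m(\theta)\delta_{-\theta/2}+(1-3m(\theta))\delta_0 .
\]
The function $\varphi$ is bounded on $[-\frac12,\frac12]$. For a small $c>0$ independent of $\theta$, the experiment $\pi_\theta$ is therefore regular, with divergence at most $\min(a,b)$. Since $K\ge0$, we have $m(\theta)m(\eta)K(\theta,\eta)\le D(\pi_\theta*\pi_\eta)$. The right-hand side is at most both $\tau(a,b)$ and $\ad(a,b)$, which gives \eqref{eq:K}.

(b) By \eqref{eq:K}, $k_\rho\le C(1+b)(1+\varphi)$. This proves the claim for $|\theta|\ge\frac12$. For $|\theta|\le\frac12$, convexity gives $k_\rho(\theta)\le b+2|\theta|\max k_\rho(\pm\frac12)$.

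(c) By Skorokhod's representation theorem, realize the two sequences of laws by independent sequences $\theta_N\to\theta$ and $\eta_N\to\eta$ that converge almost surely. For large $N$, all these variables lie in $I$ almost surely. The function $K=(1+\theta\eta)\varphi(\theta\oplus\eta)$ is continuous on $I^2$. At a corner $\theta\eta=-1$ this holds because both endpoints then belong to $I$, so that $\varphi$ is bounded. The majorants in \eqref{eq:K} converge almost surely, and by independence their means converge to the mean of their limit. The generalized dominated convergence theorem gives the claim.

(d) Symmetry, monotonicity and $\tau(0,b)=b$ are immediate, and \eqref{eq:K} gives finiteness. If $M<\infty$, compactness shows that the supremum is attained. The two maximizers charge $(-1,1)$, and so does their product. Thus $\tau<M$.

Mix the first factor with an experiment $\pi'$ of divergence $a'<M$. Since $D(\pi'*\rho)\ge a'$,
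\[
\tau\bigl((1-\lambda)a+\lambda a',b\bigr)\ge(1-\lambda)\tau(a,b)+\lambda a',\qquad0\le\lambda\le1 .
\]
Taking $a'>\tau(a,b)\ge a$ proves strict monotonicity. Taking $a'=0$ shows that $\tau(a,b)/a$ is nonincreasing in $a$, which gives continuity at every $a>0$. At $a=0$, part (b) gives
\[
b\le\tau(a,b)\le b+C_b\bigl(a+\sup\{\TV(\pi):D(\pi)\le a\}\bigr).
\]
The supremum tends to $0$ with $a$, because every weak limit of experiments with $D\to0$ is $\delta_0$. Finally, a separately continuous function that is monotone in each argument is jointly continuous.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dual}]
Every point of $(-1,1)$ is charged by a regular experiment, so $h=k_\rho-\lambda\varphi-c$ is finite there. The hypothesis for $\delta_0$ gives $h(0)\le0$. For the experiment supported on $\theta_-<0<\theta_+$, it reads $h(\theta_+)/\theta_+\le h(\theta_-)/\theta_-$. Choose $s$ between the supremum of the left-hand side and the infimum of the right-hand side. Then $h\le s\theta$ on $(-1,1)$, and lower semicontinuity of $k_\rho$ extends this to $I$. Since $k_\rho\ge0$, evaluation at $\pm\frac12$ gives $|s|\le2|c|+2|\lambda|\max\varphi(\pm\frac12)$.
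\end{IEEEproof}

\section{Bounds Attained by Gaussian Pairs}
\label{app:gauss}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:gauss}]
By Lemma~\ref{lem:basic}(a), the function $1+x+f(x)$ is submultiplicative up to a constant. It is bounded on $[\frac12,2]$, so $f(x)\le C(x^d+x^{-d})$ for some $C$ and $d$. Let $\xi$ be standard normal and $Y_t=e^{\sqrt t\xi-t/2}$. Then $D(\Gamma_t)=\E f(Y_t)$ is finite and continuous in $t\ge0$, and it lies in $(0,M)$ for $t>0$. As $t\to\infty$, $\Gamma_t$ tends weakly to $\frac12(\delta_{-1}+\delta_1)$, so lower semicontinuity gives $D(\Gamma_t)\to M$. Thus $D(\Gamma_t)$ takes every value in $(0,M)$.

Fix $t>0$. The function $a\mapsto\sup\{D(\pi*\Gamma_t):D(\pi)\le a\}$ is finite and concave on $[0,M)$. By hypothesis, $\Gamma_1$ attains the supremum at $a=D(\Gamma_1)$. Take a supporting line at this point. Lemma~\ref{lem:dual} gives $k_{\Gamma_t}\le c+\lambda_t\varphi+s\theta$, and the two sides have the same integral under $\Gamma_1$. This measure has full support, so equality holds on $(-1,1)$. In terms of $f$,
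\begin{equation}\label{eq:eigen}
\E f(xY_t)=\lambda_tf(x)+\ell_t(x),\qquad x>0,
\end{equation}
with $\ell_t$ affine.

The left-hand side is an average of convex functions that are not affine, so $\lambda_t\ne0$. As a function of $\log x$, it is a Gaussian convolution of a function of at most exponential growth. Hence $f(e^r)$ is smooth in $r$, and all its derivatives grow at most exponentially. Differentiate \eqref{eq:eigen} twice in $x$, and put $W(r)=e^{3r/2}f''(e^r)$. After a Gaussian change of measure we get
\[
\E W(r+\sqrt t\,\xi)=e^{t/8}\lambda_tW(r).
\]
Since $W\ge0$ is not identically zero, it is positive. Dividing by $W(r)$ and differentiating at $t=0$ shows that $W''/W$ is constant. The positive solutions on $\mathbb R$ are $W(r)=c_1e^{\beta r}+c_2e^{-\beta r}$ with $\beta,c_1,c_2\ge0$. With $\alpha=\frac12+\beta$, this reads
\[
f''(x)=c_1x^{\alpha-2}+c_2x^{(1-\alpha)-2}.
\]
If $c_1c_2=0$ or $\alpha\in\{\frac12,1\}$, the conclusion holds.

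In the remaining case, put $\mu=c_1/(c_1+c_2)\in(0,1)$ and $\gamma=\alpha(\alpha-1)/(c_1+c_2)\ne0$. Then $1+\gamma D=\mu A_\alpha+(1-\mu)A_{1-\alpha}$. Let $H=A_\alpha-A_{1-\alpha}$. Since $A_\alpha$ and $A_{1-\alpha}$ are multiplicative,
\[
D(\pi*\rho)=D(\pi)+D(\rho)+\gamma D(\pi)D(\rho)+\frac{\mu(1-\mu)}\gamma H(\pi)H(\rho).
\]
The functional $H$ vanishes on the Gaussian pairs, so the hypothesis gives $\tau(a,b)=a+b+\gamma ab$ on $(0,M)^2$. But $x^\alpha-x^{1-\alpha}$ is not affine, so $H$ is nonzero on some regular experiment. It changes sign when $P$ and $Q$ are exchanged. We can therefore make the last term positive with regular $\pi$ and $\rho$, which contradicts the definition of $\tau$.
\end{IEEEproof}

\end{document}
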